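\documentclass[pra,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb}

\newcommand{\tr}{{\rm Tr}}
\newcommand{\cod}{{\rm codim}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\M}{{\cal M}}
\newcommand{\F}{{\cal F}}
\newcommand{\Fs}{{\cal F}_{\rm s}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The size of the failure set in bounded-rank quantum-state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measurement that identifies rank-$r$ states in dimension $d$ with close to $D=r(2d-r)$ outcomes is usually allowed to fail on a set of measure zero. We ask how many outcomes it takes to make this set small. For $d\geq 2(r+k)$, we show that the least number of outcomes of a rank-$r$ complete POVM whose failure set has codimension greater than $2k$ is $D+2k+1$, up to an error of at most $2\log_2(2d)$. The value is exact when $d-r$ is a power of two. In the same range we construct strictly-complete POVMs that use at most $k$ further outcomes. Element-probing POVMs need at least $(r+k)d$ outcomes for the same task. For $d\geq(r+1)^2$, the $4r+1$ bases of Baldwin, Deutsch, and Kalev fail in codimension exactly $2r+2$, and no other choice of as many matrix elements does better. For $d\geq 6r$, our POVMs exceed codimension $2d/3$ with no more independent outcomes than those bases.
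\end{abstract}

\maketitle

\section{Introduction}
Quantum-state tomography (QST) of a $d$-level system needs $d^2$ measurement outcomes if nothing is known about the state. Far fewer are enough if its rank is at most $r$. Baldwin, Deutsch, and Kalev~\cite{BDK15,BDK16} treated this as a matrix completion problem for element-probing POVMs (EP-POVMs), which reveal selected elements of the density matrix. They constructed two families that are rank-$r$ strictly-complete, meaning that they single out a rank-$r$ state among all states. Their Example~1 has $D+1$ outcomes, where
\begin{equation}
D=r(2d-r),
\end{equation}
and their Example~2 consists of $4r+1$ orthonormal bases. These extend the pure-state schemes of Flammia~{\em et al.}~\cite{Flammia05} and Goyeneche~{\em et al.}~\cite{Goyeneche15}.

Both families leave some states undetermined. This failure set has measure zero, but noise thickens it to a set of positive measure~\cite{Finkelstein04}. Reference~\cite{BDK15} suggests that the problem can be eased by giving the failure set a more complicated structure. A natural way to quantify this is by codimension. If the failure set has codimension $c$, its $\epsilon$-neighborhood near a generic point has volume of order $\epsilon^c$. We therefore ask how large $c$ can be for a given number of outcomes.

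Earlier work concerns the two ends of this question. At one end, the failure set need only have measure zero. Then $2d$ outcomes are necessary and sufficient for pure states~\cite{Flammia05}, and related results are known for rank-one measurements~\cite{Finkelstein04,Xu26}, bases~\cite{Zambrano24}, and low-rank matrices~\cite{Eldar12,Rong21,Sofi26}. At the other end, the failure set must be empty. Then about $4rd$ outcomes suffice for rank-$r$ completeness~\cite{Heinosaari13,KechWolf17} and about $(4r+1)d$ for strict-completeness~\cite{Chen13}. Lower bounds at this end come from topological obstructions to embeddings~\cite{Heinosaari13,Kech15}. We know of no previous lower bound, and no economical strictly-complete construction, for the range in between.

Let $N_{\rm c}(k)$ be the least number of outcomes of a rank-$r$ complete POVM whose failure set has codimension greater than $2k$. Let $N_{\rm s}(k)$ be the same number for strict-completeness. Our main result is that, for $d\geq2(r+k)$,
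\begin{align}
D+2k+1-2\tau\leq N_{\rm c}(k)&\leq D+2k+1,\label{main1}\\
N_{\rm c}(k)\leq N_{\rm s}(k)&\leq D+3k+1,\label{main2}
\end{align}
where $2^\tau$ is the largest power of two dividing $\binom{d-r+k}{k}$. In this range $\tau\leq\log_2(2d)$, and $\tau=0$ if $d-r$ is a power of two. Thus a unit of codimension costs essentially one outcome for completeness, and between one and $3/2$ outcomes for strict-completeness. We do not determine the exact constant in the strict case. For EP-POVMs a unit of codimension costs about $d/2$ outcomes, and we find the optimal patterns of $td$ off-diagonal pairs for every integer $t\geq r$ and all large $d$.

Section~\ref{sec:def} fixes the definitions. The lower bound is proved in Sec.~\ref{sec:lower} and the POVMs are constructed in Sec.~\ref{sec:construction}. Section~\ref{sec:EP} treats EP-POVMs. In Sec.~\ref{sec:noise} we bound the distance from a typical pure state to the failure set, and Sec.~\ref{sec:conclusions} concludes.

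\section{Failure sets and their codimension}\label{sec:def}
Fix $1\leq r<d$ and put $n=d-r$. Let ${\cal S}_r$ be the compact set of states of rank at most $r$. The states of rank exactly $r$ form a manifold $\M$ of dimension $D-1$. A POVM $\{E_\mu\}$ with $N$ outcomes defines the map $f(\rho)=(\tr E_\mu\rho)_\mu$. The probabilities sum to one, so we regard $f$ as a map into $\R^{N-1}$. We call
\begin{equation}
q=N-D
\end{equation}
the excess of the POVM.

\head{Definition 1.} The {\em failure set} $\F$ consists of the states $\rho\in\M$ for which $f(\sigma)=f(\rho)$ for some $\sigma\in{\cal S}_r$ with $\sigma\neq\rho$. The {\em strict failure set} $\Fs\supseteq\F$ is defined in the same way, with $\sigma$ a state of any rank.
\medskip

Both sets are semialgebraic. Each therefore has a dimension, which equals that of its closure~\cite{BCR}. We write $\cod\F=\dim\M-\dim\F$, and give the empty set infinite codimension. Codimensions are real unless we say otherwise. A POVM is rank-$r$ complete in the sense of Ref.~\cite{BDK15} when $\cod\F>0$, and rank-$r$ strictly-complete when $\cod\Fs>0$.

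Up to normalization, each $\rho\in\M$ equals $VV^\dagger$ for a $d\times r$ matrix $V$ of rank $r$. Writing the rows of $V$ as $v_j^\dagger$, we have
\begin{equation}\label{gram}
\rho_{ij}=\langle v_i,v_j\rangle,\qquad v_1,\ldots,v_d\in\C^r.
\end{equation}
The map from $V$ to the normalized state is a surjective submersion, so codimensions can be computed in the space of matrices $V$.

The failure sets depend only on the real span of the POVM elements. Conversely, let $I,H_1,\ldots,H_{N-1}$ be Hermitian with $\|H_\mu\|\leq1$. The operators $E_\mu=(I+H_\mu)/2N$ and $E_N=I-\sum_{\mu<N}E_\mu$ form a POVM with the same span. We may thus specify an $N$-outcome POVM by listing $N$ real linear functions of $\rho$, one of which is the trace.

We also use the following Schur-complement argument from Ref.~\cite{BDK15}. Let $A$ be a nonsingular $r\times r$ principal submatrix of a rank-$r$ matrix $\rho\geq0$. Suppose $\sigma\geq0$ agrees with $\rho$ on the rows through $A$. Then the Schur complement $\sigma/A$ is the remaining block of $\sigma-\rho$, and it is positive semidefinite. Hence $\sigma=\rho$ if $\sigma$ has rank at most $r$, or if $\tr\,\sigma=\tr\,\rho$.

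\section{A lower bound for arbitrary POVMs}\label{sec:lower}
Pure states show the idea. A failure set of codimension greater than $2k$ misses some projective subspace $\CP^k$. Along that subspace, $f$ embeds the state manifold in Euclidean space. The tangent bundle is twisted over $\CP^k$, and the normal bundle, which has rank $q$, must undo the twist. This is impossible if $q$ is too small.

For general $r$ and $0\leq k\leq n$, choose a projector $P$ of rank $r-1$ and a subspace $\Pi\subseteq\ker P$ of dimension $k+1$. The states
\begin{equation}\label{family}
(P+xx^\dagger)/r,\qquad x\in\Pi,\quad\|x\|=1,
\end{equation}
form a copy of $\CP^k$ in $\M$. The group $GL_d(\C)$ acts transitively on $\M$ by $\rho\mapsto g\rho g^\dagger/\tr(g\rho g^\dagger)$. We call any translate of the set in Eq.~\eqref{family} a {\em $k$-family}.

We need the following standard facts~\cite{MS,LM,Atiyah}. Let $L$ be the hyperplane bundle on $\CP^k$ and $h=c_1(L)$. The integral cohomology ring is $\mathbb{Z}[h]/(h^{k+1})$.

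(a) The powers $1,\eta,\ldots,\eta^k$ of $\eta=e^h-1$ form a basis of the rational cohomology. The Chern character of any complex vector bundle has integer coefficients in this basis.

(b) Let $\nu$ be an oriented real bundle of rank $q\geq1$. Its Pontryagin class factors formally as $\prod_{i=1}^{\lfloor q/2\rfloor}(1+x_i^2)$, and for even $q$ its Euler class is $\prod_i x_i$. Suppose the integral class $\omega$ reduces to $w_2(\nu)$ modulo two. For odd $q$ there is a complex spinor bundle with Chern character $e^{\omega/2}\prod_i2\cosh(x_i/2)$. For even $q$ there are half-spinor bundles with Chern characters
\begin{equation}
\tfrac12e^{\omega/2}\Bigl[\prod_i2\cosh(x_i/2)\pm\prod_i2\sinh(x_i/2)\Bigr].
\end{equation}

The use of these integrality conditions against embeddings is due to Atiyah and Hirzebruch~\cite{AH59} and Mayer~\cite{Mayer65}. It was brought to QST in Refs.~\cite{Heinosaari13,Kech15}. Here $f$ is not an embedding, and we apply the method only along a $k$-family.

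\head{Proposition 1.} Let $0\leq k\leq n$, and let $2^\tau$ be the largest power of two dividing $\binom{n+k}{k}$. If some $k$-family $C$ is disjoint from the closure $\overline\F$, then
\begin{equation}\label{qbound}
q\geq2k+1-2\tau\quad\text{and}\quad q\geq2\lfloor k/2\rfloor+1.
\end{equation}

\pf {\em Step 1: the normal bundle.} Tangent vectors to $\M$ at $\rho=VV^\dagger$ have the form $X=VW^\dagger+WV^\dagger$. Suppose $X\neq0$ and $\tr E_\mu X=0$ for all $\mu$. The matrices $(V\pm tW)(V\pm tW)^\dagger$ differ by $2tX$. After normalization they are distinct states with equal probabilities, and they tend to $\rho$ as $t\to0$. Hence $\rho\in\overline\F$.

It follows that $f$ is an injective immersion on $\M\setminus\overline\F$. So $q\geq0$, and there is a normal bundle $\nu$ of rank $q$ over $C$. Both $C$ and $\M$ are simply connected, the latter because it deformation retracts onto a complex Grassmannian. We can therefore orient $\nu$ and $\M$.

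To find the tangent bundle along $C$, we may assume that $C$ is the set in Eq.~\eqref{family}. Dropping the trace condition adds a trivial line. The blocks of a tangent vector that involve the range of $P$ are then arbitrary, and they form a trivial bundle. The block on $\ker P\cong\C^{n+1}$ is a real multiple of $xx^\dagger$ plus a term $yx^\dagger+xy^\dagger$ with $y\perp x$. These last terms form the bundle ${\rm Hom}(\C x,x^\perp)$, which becomes $L^{\oplus(n+1)}$ on adding a trivial complex line. Thus $\nu\oplus L^{\oplus(n+1)}$ is stably trivial as a real bundle, and
\begin{equation}\label{classes}
p(\nu)=(1+h^2)^{-n-1},\quad w_2(\nu)=(n+1)h\bmod2.
\end{equation}
Both claims are trivial if $q>2k$, so assume $q\leq2k$.

{\em Step 2: for even $q$, the Euler class vanishes.} Let $C'\cong\CP^{q/2}$ be a linear subspace of $C$. Choose a small section $s$ of $\nu$ over $C'$ that is transverse to zero, and set $\phi(z)=f(z)+s(z)$.

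Let $U$ be a small open neighborhood of $C'$ in $\M$. The set $f({\cal S}_r\setminus U)$ is compact and disjoint from $f(C')$, while $f$ embeds a neighborhood of $\overline U$. For small $s$, therefore, $\phi$ meets $f({\cal S}_r)$ only at the zeros of $s$. These intersections are transverse, and their signed count is $\pm e(\nu)[C']$.

Now translate $\phi$ by a vector $w$, long enough that $\phi+w$ misses $f({\cal S}_r)$. Consider the solutions of
\begin{equation}\label{cobordism}
\phi(z)+tw=f(\rho),\quad(z,t,\rho)\in C'\times[0,1]\times{\cal S}_r.
\end{equation}
States of rank less than $r$, if there are any, form a set of dimension $D-2n-2$. Since
\begin{equation}
q+1+(D-2n-2)<N-1,
\end{equation}
no solution involves such a state when $w$ is generic. By Sard's theorem, for generic $w$ the solutions then form a compact oriented one-manifold. Its whole boundary lies at $t=0$, so the signed count there is zero.

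For $q=0$ the count is $\pm1$, which is a contradiction. Hence $q\geq1$. For even $q\geq2$ we get $e(\nu)=0$, because $C'$ generates $H_q(C)$.

{\em Step 3: integrality.} Apply (b) with $\omega=-(n+1)h$, and put $u=\lfloor(q-1)/2\rfloor$. For even $q$ the product of hyperbolic sines is a multiple of $e(\nu)$, so it vanishes. By Eq.~\eqref{classes}, $\prod_i\cosh(x_i/2)=\cosh(h/2)^{-n-1}$. For either parity of $q$, some complex bundle therefore has Chern character
\begin{equation}
2^u\bigl[e^{h/2}\cosh(h/2)\bigr]^{-n-1}=2^u(1+\eta/2)^{-n-1}.
\end{equation}
The coefficient of $\eta^k$ is $(-1)^k2^{u-k}\binom{n+k}{k}$. By (a) it is an integer, so $u\geq k-\tau$. Since $q\geq2u+1$, this is the first inequality.

Finally, Eq.~\eqref{classes} shows that $p_j(\nu)\neq0$ whenever $2j\leq k$. But $p_j(\nu)=0$ for $2j>q$, and $p_{q/2}(\nu)=e(\nu)^2=0$ for even $q$. Hence $2\lfloor k/2\rfloor<q$. \done

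\head{Theorem 1.} Let $0\leq k\leq d-r$. A POVM with $\cod\F>2k$ has
\begin{equation}
N\geq D+\max\{2k+1-2\tau,\;2\lfloor k/2\rfloor+1\}
\end{equation}
outcomes. The same holds if $\cod\Fs>2k$.

\pf Fix a $k$-family $C$. For each $z\in C$, the map $g\mapsto g\cdot z$ is a submersion onto $\M$. The pairs $(g,z)$ with $g\cdot z\in\overline\F$ thus form a semialgebraic set of dimension at most $\dim GL_d(\C)+2k-\cod\F$. This set cannot project onto the whole group, so some translate of $C$ misses $\overline\F$. Now apply Proposition~1. The last statement follows from $\F\subseteq\Fs$. \done

By Kummer's theorem, $\tau$ is the number of carries when $n$ and $k$ are added in binary. So $\tau\leq\log_2(n+k)$, and $\tau=0$ if $n$ is a power of two and $k<n$. For pure states, Theorem~1 joins two known bounds. At $k=0$ it gives $N\geq2d$~\cite{Flammia05}. At $k=d-1$ it gives $N\geq4d-2-2\alpha$, where $\alpha$ is the number of ones in the binary expansion of $d-1$~\cite{Heinosaari13}.

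\section{Construction of POVMs with small failure sets}\label{sec:construction}
\subsection{Why generic POVMs are not enough}
For rank-$r$ completeness, the usual dimension count~\cite{Eldar12,KechWolf17} nearly matches Theorem~1. Pairs of distinct states depend on $2(D-1)$ parameters, and a generic POVM imposes $N-1$ conditions on them. This leaves $\cod\F\geq q$.

No such argument can work for strict-completeness. Suppose $\Fs$ is not empty, and let $X=\sigma-\rho$ be the difference of two states as in Definition~1. Then $X$ is traceless and has at most $r$ negative eigenvalues. There are nonsingular matrices $X'$ with the same two properties arbitrarily close to $X$. For small $\theta>0$ set
\begin{equation}
E'_\mu=(1-\theta)\Bigl[E_\mu-\frac{\tr E_\mu X'}{\tr X'^2}X'\Bigr]+\frac{\theta}{N}I.
\end{equation}
If $X'$ is close enough to $X$, this is a POVM, and $\tr E'_\mu X'=0$ for all $\mu$. The states $\rho'\in\M$ on whose kernel $X'$ is positive definite form a nonempty open set. For each of them, $\rho'+tX'$ is another state with the same probabilities when $t>0$ is small.

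Thus every POVM with $\Fs\neq\emptyset$ is a limit of POVMs that are not strictly-complete. A strictly-complete POVM with a nonempty failure set must have special structure.

\subsection{Reusing outcomes along antidiagonals}
Begin with pure states. The POVM of Ref.~\cite{Flammia05} measures the trace and the first row, and fails when $\rho_{11}=0$. Measuring the second row as well would nearly double the number of outcomes. Instead, measure the trace, $\rho_{11}$, $\rho_{12}$, $\rho_{22}$, and
\begin{equation}
\rho_{13},\;\;\rho_{14}+\rho_{23},\;\;\ldots,\;\;\rho_{1d}+\rho_{2,d-1},\;\;\rho_{2d}.
\end{equation}
This takes $2d+3$ outcomes. If $\rho_{11}>0$, positivity makes the second row a known multiple of the first, and the sums can be solved in turn. If $\rho_{11}=0$, the first row vanishes and the same sums give the second row. Three extra outcomes thus raise the codimension from two to four.

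In general, let $m=r+k$ and assume $d\geq2m$. We measure the following quantities.

(i) The trace.

(ii) For $2\leq s\leq2m$ and $0\leq e<\min\{r,\lfloor s/2\rfloor\}$, the sums
\begin{equation}\label{anti}
\sum_{1\leq i\leq s/2}i^{\,e}\rho_{i,s-i}.
\end{equation}

(iii) The vector $\Lambda(B)$, where $B=(\rho_{ij})_{i\leq m<j}$ and $\Lambda:\C^{m\times(d-m)}\to\C^M$ is a complex linear map, with
\begin{equation}
M=r(d-2m)+\tfrac12r(r+1)+k.
\end{equation}

(iv) For strict-completeness only, the $k$ diagonal elements $\rho_{jj}$ with $r<j\leq m$.

Sums like Eq.~\eqref{anti}, taken over all antidiagonals, appear in rank-metric codes and low-rank recovery~\cite{Roth91,Forbes12} and in QST without a failure set~\cite{Heinosaari13,Chen13}. We stop them at $s=2m$. The $k$ spare components of $\Lambda$ then serve all the degenerate cases at once, so the cost of codimension does not grow with $r$.

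\head{Theorem 2.} Let $k\geq0$ and $d\geq2(r+k)$. For almost every $\Lambda$, the quantities (i)--(iii) define a POVM with at most $D+2k+1$ outcomes and $\cod\F\geq2k+2$. The quantities (i)--(iv) define a POVM with at most $D+3k+1$ outcomes and $\cod\Fs\geq2k+2$.

\pf {\em Counting outcomes.} There are $rd-r(r-1)/2$ pairs $(a,j)$ with $a\leq r$ and $a\leq j\leq d$. Those with $a+j\leq2m$ are equal in number to the sums in (ii), and the others number $M-k$. For $s=2,4,\ldots,2r$, the sums are equivalent to the individual elements of the antidiagonal, one of which is real. So (ii) and (iii) amount to at most
\begin{equation}
2\bigl[rd-\tfrac12r(r-1)+k\bigr]-r=D+2k
\end{equation}
real functions. Adding (i) and (iv) gives the stated counts.

{\em The leading block.} Call $a$ a pivot of $\rho$ if $v_a$ is not in the span of $v_1,\ldots,v_{a-1}$. There are $r$ pivots, $a_1<\cdots<a_r$. We assume $a_r\leq m$. This excludes the $V$ whose first $m$ rows have rank less than $r$, a set of complex codimension $m-r+1=k+1$.

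Let $\sigma$ be a state with the same probabilities as $\rho$, of rank at most $r$ if (iv) is not measured. Put $X=\sigma-\rho$. We show by induction on $s\leq2m$ that $X_{ij}=0$ whenever $i+j=s$. Assume this for all smaller sums.

Suppose $i<s/2$ is not a pivot. Then $\rho z=0$ for some vector $z$ supported on $\{1,\ldots,i\}$ with $z_i=1$. The leading $i\times i$ block of $X$ vanishes, so $z^\dagger\sigma z=0$. Positivity gives $\sigma z=0$, and hence $z^\dagger X=0$. Therefore
\begin{equation}
X_{i,s-i}=-\sum_{a<i}\bar z_aX_{a,s-i}=0.
\end{equation}
In Eq.~\eqref{anti} applied to $X$, only the pivots and the diagonal term can now contribute.

This leaves at most $\min\{r,\lfloor s/2\rfloor\}$ terms, unless $s=2j$ and all $r$ pivots precede $j$. In that case $r<j\leq m$, and we claim $X_{jj}=0$. If (iv) is measured, this is immediate. Otherwise $\sigma$ has rank at most $r$. Its principal submatrix on $\{a_1,\ldots,a_r,j\}$ agrees with that of $\rho$ in the pivot rows, so the Schur-complement argument gives the claim.

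In every case there are no more unknown terms than equations. The coefficients form a Vandermonde matrix, so all the terms vanish. This completes the induction. In particular, $\sigma$ and $\rho$ have the same leading $m\times m$ block.

{\em The remaining columns.} Let $R\subseteq\C^m$ be the range of that block. It is a point of the Grassmannian ${\rm Gr}(r,m)$, which has complex dimension $rk$. The subspaces with given pivots form a Schubert cell of complex dimension $rk-\lambda$, where $\lambda=\sum_i(a_i-i)$.

Put $Y=(X_{ij})_{i\leq m<j}$. By positivity of $\rho$ and $\sigma$, every column of $Y$ lies in $R$. Column $j$ also vanishes in the rows $i\leq2m-j$. The vectors in $R$ with this property form a space whose dimension is the number of pivots greater than $2m-j$. Summing over $j$, we find that $Y$ lies in a space ${\cal L}(R)$ of dimension
\begin{equation}
\sum_{i=1}^r(d-2m+a_i)=M-k+\lambda.
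\end{equation}
Moreover $\Lambda(Y)=0$.

Let $Z$ be the set of $R$ for which $\Lambda$ is not injective on ${\cal L}(R)$. Over any one Schubert cell, the pairs consisting of $R$ and a line in ${\cal L}(R)$ form a variety of complex dimension
\begin{equation}
(rk-\lambda)+(M-k+\lambda-1)=rk+M-k-1.
\end{equation}
Annihilating a given line imposes $M$ independent linear conditions on $\Lambda$. For almost every $\Lambda$, the annihilated pairs therefore have dimension at most $rk-k-1$. There are finitely many cells, so $Z$ has complex codimension at least $k+1$. The map $V\mapsto R$ is a submersion, so the states with $R\in Z$ have real codimension at least $2k+2$.

For $R\notin Z$ we get $Y=0$. Then $\sigma$ agrees with $\rho$ on all the pivot rows and has the same trace, so $\sigma=\rho$. \done

Theorems~1 and~2 prove Eqs.~\eqref{main1} and~\eqref{main2}. At $k=0$ the construction is equivalent to Example~1 of Ref.~\cite{BDK15}. In infinitely many dimensions the two theorems fix the best codimension exactly.

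\head{Corollary 1.} Suppose $d-r$ is a power of two and $1\leq q\leq d-2r$. Among POVMs with at most $D+q$ outcomes, the largest value of $\cod\F$ is $2\lceil q/2\rceil$.

\pf Theorem~2 with $k=\lceil q/2\rceil-1$ reaches this value. Theorem~1 with $k=\lceil q/2\rceil$, for which $\tau=0$, shows that exceeding it takes more than $D+q$ outcomes. \done

\section{Element-probing POVMs}\label{sec:EP}
By an EP-POVM we mean one whose probabilities are equivalent to the trace together with a fixed set of matrix elements. Its failure set is limited by the row in which the fewest elements are measured.

\head{Proposition 2.} Suppose an EP-POVM measures at most $b$ off-diagonal elements in some row, where $r-1\leq b\leq d-2$. Then $\cod\F\leq2(b-r+1)$.

\pf Let $j$ be that row. Choose a set $J\not\ni j$ of $b$ indices that includes the measured off-diagonal columns, and an index $i\notin J\cup\{j\}$. The vectors $v_l$, $l\in J$, span a hyperplane of $\C^r$ on a set of complex codimension $b-r+1$. On a dense open part of this set, neither $v_i$ nor $v_j$ lies in the hyperplane. Reflecting $v_j$ in the hyperplane then changes $\rho_{ij}$, but preserves the diagonal and every measured element. \done

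Taking $b=r+k-1$, we see that for $r+k<d$ an EP-POVM with $\cod\F>2k$ measures at least $r+k$ off-diagonal elements in each row. It thus has at least $(r+k)d$ outcomes.

The bound is attained by the {\em cyclic band} of width $t$. This pattern consists of the diagonal and the $td$ pairs $\{i,j\}$ whose cyclic distance modulo $d$ is between $1$ and $t$. For pure states, the statement reduces to Harary's theorem that this graph is $2t$-connected~\cite{Harary62}. For higher rank, one has to use the whole cycle at once, since completing one Schur complement at a time loses information.

\head{Theorem 3.} Let $t\geq r$ be an integer and $d\geq4t+(r-1)^2$. The cyclic band of width $t$ has
\begin{equation}
\cod\F=\cod\Fs=2(2t-r+1).
\end{equation}
No EP-POVM that measures at most $td$ off-diagonal pairs has a larger value of either codimension.

\pf In any such EP-POVM, some row has at most $2t$ measured off-diagonal elements. Proposition~2 gives the upper bound. It remains to bound $\cod\Fs$ from below for the band.

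Take indices modulo $d$. Define the blocks $K_j=\{j,\ldots,j+t\}$ and the windows $W_j=K_{j-1}\cap K_j$, each of which has $t$ elements. An {\em obstruction} is a list of nonzero linear functionals $\xi_0,\ldots,\xi_p$ on $\C^r$, each assigned to a window, with three properties:
\begin{enumerate}
\item They sum to zero, and any $p$ of them are linearly independent.
\item Each annihilates the vectors $v_i$ in its window.
\item No index lies in all $p+1$ windows.
\end{enumerate}
Necessarily $1\leq p\leq r$.

{\em Obstructions are rare.} Fix $p$ and the windows. Up to a common scale, the functionals depend on $pr-1$ complex parameters. Each $v_i$ is subject to at most $p$ of them, and these are independent. So a fixed list imposes exactly $(p+1)t$ independent linear conditions on the vectors. The states with an obstruction therefore have complex codimension at least
\begin{equation}
(p+1)t-pr+1\geq2t-r+1,
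\end{equation}
where we used $p\geq1$ and $t\geq r$.

{\em Without an obstruction, local linearity is global.} Suppose $y\in\C^d$ is linear on each block, that is, there are functionals $\alpha_j$ with $y_i=\alpha_j(v_i)$ for $i\in K_j$. We claim that a single functional works for all $i$.

The jumps $\alpha_j-\alpha_{j-1}$ annihilate the vectors in $W_j$ and sum to zero. Conversely, any jumps with these two properties define functionals $\alpha_j$ up to a common summand. They also define $y$, since consecutive blocks containing $i$ are separated by a window containing $i$. This correspondence is linear. Every linear dependence is a sum of minimal ones, so it suffices to treat the case in which the nonzero jumps form a minimal dependent list.

Such a list has properties 1 and 2. As there is no obstruction, its windows share an index $i$. The jumps then occur only at $j=i-t+1,\ldots,i$, so
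\begin{equation}
\alpha_i=\alpha_{i+1}=\cdots=\alpha_{i+d-t}.
\end{equation}
The corresponding blocks cover every index, which proves the claim.

{\em Conclusion.} Let $\rho$ have no obstruction, and let $\sigma_{ij}=\langle u_i,u_j\rangle$ agree with $\rho$ on the band. On each block the two Gram matrices coincide, so $v_i\mapsto u_i$ extends to a linear map there. Applying the claim to each coordinate of the $u_i$ gives one linear map $T$ with $u_i=Tv_i$ for all $i$.

If $\sigma\neq\rho$, then $Q=T^\dagger T-I$ is nonzero and $\langle v_i,Qv_i\rangle=0$ for all $i$. For fixed $Q$, this has real codimension at least $d$. Up to scale, $Q$ depends on $r^2-1$ real parameters. These states therefore have codimension at least $d-r^2+1\geq2(2t-r+1)$. \done

The $4r+1$ bases of Example~2 in Ref.~\cite{BDK15}, defined when $d$ is a power of two, measure the cyclic band with $t=r$. The reconstruction given there breaks down when two disjoint $r\times r$ blocks are singular, which happens in codimension four. Theorem~3 shows that for $d\geq(r+1)^2$ the true failure set has codimension $2r+2$. For $r\geq2$ the bases thus do better than that procedure indicates, and no other choice of $rd$ off-diagonal pairs improves on them.

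General POVMs do much better. These bases have $(2r+1)d$ linearly independent elements. For $d\geq6r$, Theorem~2 with $k=\lfloor d/3\rfloor$ uses at most that many outcomes and gives $\cod\Fs>2d/3$.

\section{Noise and the distance to the failure set}\label{sec:noise}
Codimension describes very weak noise in a fixed dimension. As $d$ grows, one also wants to know how far a typical state is from the failure set. We consider pure states and define
\begin{equation}
\delta(\psi)^2=\inf_{\varphi\in\F}\bigl(1-|\langle\varphi,\psi\rangle|^2\bigr).
\end{equation}
Replacing $\F$ by $\Fs$ defines $\delta_{\rm s}\leq\delta$. Expectations are over Haar-random unit vectors $\psi$.

The two examples of Ref.~\cite{BDK15} show that this is a separate question. For $d\geq3$, Example~1 fails exactly when $\psi_1=0$, so $\mathbb{E}\,\delta^2=1/d$. Example~2 fails when exactly two nonadjacent amplitudes vanish, because the sign of the arc between them is not measured. The populations $|\psi_j|^2$ are normalized independent exponential variables. The two smallest with even index have expected sum $O(d^{-2})$, so $\mathbb{E}\,\delta^2=O(d^{-2})$. In large dimension, the more complicated failure set is thus the closer one. Proposition~1 limits this distance for every POVM.

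\head{Theorem 4.} Let $r=1$. There is an absolute constant $c_0$ such that every POVM with $2d-1+q$ outcomes, $1\leq q\leq d-2$, satisfies
\begin{equation}\label{dist}
\mathbb{E}\,\delta^2\leq c_0\,\frac qd\,\ln\frac{ed}{q}.
\end{equation}
If $q=3k+1$ and $d\geq2k+2$, the strictly-complete POVM of Theorem~2 satisfies $\mathbb{E}\,\delta_{\rm s}^2\geq q/3d$.

\pf Put $\kappa=q+1$. By the second inequality in Eq.~\eqref{qbound}, $\overline\F$ meets every projective subspace of complex dimension $\kappa$. We may draw $\psi$ by choosing such a subspace at random and then a uniform point in it. Within the subspace, the states with infidelity at most $\epsilon^2$ to a given state have measure $\epsilon^{2\kappa}$. Hence
\begin{equation}
\Pr[\delta\leq\epsilon]\geq\epsilon^{2\kappa},\qquad0\leq\epsilon\leq1.
\end{equation}

The function $\delta$ is $1$-Lipschitz on the unit sphere of $\C^d$. Let $\mu$ be its median. L\'evy's inequality~\cite{Milman86} bounds each of $\Pr[\delta\leq\mu-s]$ and $\Pr[\delta\geq\mu+s]$ by $e^{-(d-1)s^2}$. Choosing $\epsilon^2=\kappa/d$ gives
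\begin{equation}
\mu\leq\sqrt{\frac\kappa d}+\sqrt{\frac{\kappa\ln(d/\kappa)}{d-1}}.
\end{equation}
The same tail bounds give $\mathbb{E}(\delta-\mu)^2\leq2/(d-1)$, and Eq.~\eqref{dist} follows.

For $r=1$, the set $Z$ in the proof of Theorem~2 has dimension at most $-1$, so it is empty. Every state in $\Fs$ then has its first $k+1$ amplitudes equal to zero. Thus $\delta_{\rm s}^2\geq\sum_{j\leq k+1}|\psi_j|^2$, which has mean $(k+1)/d\geq q/3d$. \done

In particular, for any sequence of POVMs with $2d+o(d)$ outcomes, the distance from a random pure state to the failure set tends to zero in probability.

\section{Summary and Conclusions}\label{sec:conclusions}
We have found how the size of the failure set trades against the number of outcomes. For $d\geq2(r+k)$, codimension greater than $2k$ costs a rank-$r$ complete POVM $2k+1$ outcomes beyond $r(2d-r)$. This holds up to an additive logarithm, and exactly when $d-r$ is a power of two. Strict-completeness costs at most $k$ more. EP-POVMs pay a price that grows with $d$, and in large dimension the cyclic bands of Ref.~\cite{BDK15} are already optimal among them. For pure states, the best mean infidelity to the failure set is of order $q/d$ in the range of Theorem~4, up to a logarithmic factor.

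Three questions remain. The coefficient of $k$ for strict-completeness lies between two and three, and we do not know its value. Our POVM elements are not of rank one, and we do not know whether orthonormal bases allow the same trade-off. Finally, our results concern the geometry of the failure set. They do not bound the number of copies that these POVMs need to reach a given accuracy.

\end{document}
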